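# Almost every $l^1$-regularized kernel regression problem has a finite solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error analysis of support vector machines regression (SVMR) with $l^1$-regularizer rests on the solution of the problem with infinitely many data. Representer theorems do not bound its number of terms, and it need not be a kernel expansion at all. We prove that it is a finite sum for every Hölder continuous Mercer kernel, every distribution and almost every continuous shift of the target. The number of terms is bounded through the small ball probabilities of the associated Gaussian field, and the same bound holds for the algorithm at every sample size. For uniform approximation of that field, the bound has optimal order for the Gaussian and Brownian kernels. For smooth problems on a closed $d$-dimensional manifold, the solution is almost surely nondegenerate. If it has $k$ terms, the algorithm has between $k$ and $(d+1)k$ support vectors with probability tending to one.

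*Keywords:* Support vector machines regression; Coefficient regularization; Sparsity; Representer theorem; Small ball probability

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability distribution on $X\times\mathbb R$ with marginal $\rho_X$ and $\int|y|\,d\rho<\infty$. We observe an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$. SVMR is based on the $\varepsilon$-insensitive loss $|r|_\varepsilon=\max\{|r|-\varepsilon,0\}$, with expected and empirical risks

$$\mathcal E(f)=\int|y-f(x)|_\varepsilon\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m|y_i-f(x_i)|_\varepsilon .$$

Throughout, $K$ is a nonzero Mercer kernel on $X$ such that, for some $\gamma\in(0,1]$,

$$|K(x,u)-K(x,u')|\le c_\gamma|u-u'|^\gamma . \tag{1.1}$$

We write $K_u=K(\cdot,u)$ and $\kappa=\sup_xK(x,x)$. The reproducing kernel Hilbert space of $K$ is $(\mathcal H_K,\|\cdot\|_K)$.

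**Definition 1.1.** For $\lambda>0$, SVMR with $l^1$-regularizer returns $f_{\mathbf z,\lambda}=\sum_ia_iK_{x_i}$, where $a$ solves

$$\min_{a\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}\Big(\sum_{i=1}^ma_iK_{x_i}\Big)+\lambda\|a\|_1\Big\}. \tag{1.2}$$

The $x_i$ with $a_i\ne0$ are the support vectors, and $\|a\|_0$ denotes their number.

Tong, Chen and Yang [21], building on [26,27], derived learning rates for (1.2). They compare it with the regularizing function

$$f_\lambda=\arg\min_{f\in\mathcal H}\{\mathcal E(f)+\lambda\|f\|\}, \tag{1.3}$$

where $\mathcal H$ consists of the countable expansions $f=\sum_ja_jK_{u_j}$ with summable coefficients, and $\|f\|$ is the infimum of $\sum_j|a_j|$. Sparsity motivates the algorithm but is not proved there, and the existence of $f_\lambda$ is taken for granted. In fact the optimal coefficients may form a measure without atoms, so that (1.3) has no solution (Example 2.1). This does not harm the learning rates, for which near-minimizers suffice. It does raise a basic question: does the sparsity of $l^1$-regularization survive when the data become infinite?

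For classical SVMR with noisy data, the number of support vectors is typically proportional to $m$ [20]. Representer theorems for $l^1$-type penalties [5,12] bound the number of terms by the number of data, and so say nothing about (1.3). The sparsity bounds of [19] concern $l^q$-penalties with $q<1$. Finite support is known near targets that are already finite expansions and satisfy a nondegeneracy condition [10]; see also [9]. Finite support and nondegeneracy are hypotheses in the convergence theory of [7]. Generic nondegeneracy is known for finite-dimensional semialgebraic programs [4]. For the related maximum likelihood estimator of Gaussian mixtures, support bounds are proved in [13,17], and Jiang [15] obtains polylogarithmic bounds by randomly perturbing the likelihood.

We show that sparsity survives for almost every target. Shift the labels by $\sigma\zeta(x)$, where $\zeta$ is the Gaussian field with covariance $K$ and $\sigma>0$ is arbitrarily small. The field serves to measure sets of targets, and the algorithm is unchanged.

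* The function $f_\lambda$ almost surely exists and is a finite sum (Theorem 3.1). Its number of terms is $O(1/(\lambda\sigma))$ in probability, and much smaller for smooth kernels. The same bounds hold for (1.2), uniformly in $m$. No further condition on $\rho$ is needed. The theorem covers other convex losses, and also two-layer networks with smooth activation.
* The $l^1$-minimizer in an $\varepsilon$-tube around $\zeta$ has at most about $-3\log\mathbb P(\|\zeta\|_\infty\le\varepsilon/2)$ terms (Theorem 4.1). A lower bound shows that this is close to the best possible.
* For smooth problems on a closed manifold, $f_\lambda$ is almost surely nondegenerate, and each of its terms accounts for at most $d+1$ support vectors (Theorem 5.1).

The main tool is an exact change of variables. Its infinitesimal form is the identity between support size and degrees of freedom, familiar for the lasso [28]. It leads to the Wills functional, whose link with Gaussian estimation over convex sets goes back to Tsirelson [22] and Vitale [24]. Inequalities for log-concave functions were applied to this functional in [1].

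Section 2 fixes the setting. Section 3 bounds the number of terms, and Section 4 examines the sharpness of the bound. Section 5 counts the support vectors for large samples.

## 2. Preliminaries

Let $\zeta$ be the centered Gaussian field on $X$ with covariance $K$. By (1.1) it has continuous paths. We use the following standard facts [3]. Almost surely, $\zeta$ lies in the closure of $\mathcal H_K$ in $C(X)$. For $g\in C(X)$ and $r>0$, Anderson's inequality gives $\mathbb P(\|\zeta-g\|_\infty\le r)\le\mathbb P(\|\zeta\|_\infty\le r)$, and the right side is positive. For each finite-dimensional $E\subset\mathcal H_K$,

$$\zeta=\zeta_E+\zeta', \tag{2.1}$$

where $\zeta_E$ is standard normal in $(E,\|\cdot\|_K)$ and independent of $\zeta'$. If $K_u\in E$, then $\zeta'(u)=0$.

**Definition 2.1.** A dictionary is a nonzero Hölder continuous map $u\mapsto\varphi_u$ from a compact subset $U$ of a Euclidean space into $\mathcal H_K$. For a finite signed measure $\mu$ on $U$, put $f_\mu=\int\varphi_u\,d\mu(u)$ and let $\|\mu\|$ be its total variation. The kernel dictionary is $U=X$, $\varphi_u=K_u$.

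The kernel dictionary is Hölder continuous because $\|K_u-K_v\|_K^2\le2c_\gamma|u-v|^\gamma$.

**Definition 2.2.** Let $W$ be the continuous centered Gaussian field on $U$ with covariance $\langle\varphi_u,\varphi_v\rangle_K$. Define

$$S(r)=-\log\mathbb P(\|W\|_\infty\le r),\qquad \Psi(R)=-\log\mathbb E\,e^{-R\|W\|_\infty}.$$

For the kernel dictionary, $W$ has the law of $\zeta$. The function $\Psi$ is continuous and increases from $0$ to $\infty$. Jensen's inequality, and restriction to the event $\|W\|_\infty\le r$, give

$$\Psi(R)\le R\,\mathbb E\|W\|_\infty,\qquad \Psi(R)\le S(r)+rR\quad(r>0). \tag{2.2}$$

**Definition 2.3.** Let $G:C(X)\to[0,\infty)$ be convex and continuous. For $g\in C(X)$ set

$$J_g(\mu)=G(f_\mu-g)+\lambda\|\mu\|,\qquad D_g=\inf_\mu J_g(\mu).$$

Let $N(g)$ be the least size of the support of a minimizer of $J_g$, with $N(g)=\infty$ if no minimizer has finite support.

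For SVMR we take the kernel dictionary and $G=\mathcal E-\inf\mathcal E$. Then $G(f-g)$ is the excess risk of $f$ under $\rho_g$, the law of $(x,y+g(x))$. By the next proposition, $D_g$ is the approximation error $D(\lambda)$ of [21] for $\rho_g$. If $N(g)<\infty$, the minimum in (1.3) for $\rho_g$ is attained at a sum of $N(g)$ terms.

**Proposition 2.1.** *Let $u_1,u_2,\dots$ be dense in $U$. Let $a^l\in\mathbb R^l$ minimize*

$$G\Big(\sum_{j=1}^la_j\varphi_{u_j}-g\Big)+\lambda\|a\|_1, \tag{2.3}$$

*and let $D_g^l$ be the minimum. Then $D^l_g\to D_g$ and $N(g)\le\liminf_l\|a^l\|_0$. Moreover, each set $\{g:N(g)\le k\}$ is closed.*

**Proof.** Given $\mu$, move its mass to the nearest points among $u_1,\dots,u_l$. The norm does not increase, and the resulting functions tend uniformly to $f_\mu$. Hence $D_g^l\to D_g$.

Suppose $\|a^l\|_0=k$ along a subsequence. Since $\|a^l\|_1\le D_g^l/\lambda$ and $U$ is compact, the $k$ coefficients and centers converge along a further subsequence. The limit measure has at most $k$ atoms and satisfies $J_g(\mu)\le D_g$.

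Finally, let $g_i\to g$, and let $\mu_i$ be a minimizer of $J_{g_i}$ supported on at most $k$ points. Since $\|\mu_i\|\le G(-g_i)/\lambda$, the same compactness gives a limit $\mu$. For every $\mu'$ we have $J_g(\mu)\le\lim J_{g_i}(\mu')=J_g(\mu')$. □

Some targets must be excluded from any finiteness theorem.

**Example 2.1.** Let $X$ be the unit circle, $\rho_X$ uniform, $y=1$ and $\varepsilon<1$. Let $K$ be rotation invariant with positive Fourier coefficients, for instance a Gaussian kernel. Then $\mu\mapsto f_\mu$ is injective. Put $c=\int K(x,u)\,d\rho_X(x)$ and take $\lambda<c$. We have

$$J_g(\mu)\ge\int\Big\{|1+g-f_\mu|_\varepsilon+\frac\lambda cf_\mu\Big\}d\rho_X,$$

with equality when $\mu\ge0$. The integrand is minimal only at $f_\mu=1-\varepsilon+g$. For $g=0$ this function is produced by a positive multiple of $\rho_X$, which is therefore the only minimizer. Thus (1.3) has no solution.

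If the Fourier coefficients are $(1+j^2)^{-1}$, the measure $(1-\varepsilon+g-g'')\rho_X$ gives the same conclusion for all $g$ near $0$ in $C^2$. So the perturbation cannot be arbitrarily smooth compared with the dictionary.

## 3. Number of terms

We begin with finitely many centers $u_1,\dots,u_l$. Write $Aa=\sum_ja_j\varphi_{u_j}$. Let $E\subset\mathcal H_K$ be the range of $A$, equipped with $\|\cdot\|_K$ and the corresponding Lebesgue measure.

When a problem has several minimizers, we select those with least $a_1$, among these those with least $a_2$, and so on. We call the result the *first minimizer*. It depends measurably on the data, by repeated use of [18, Theorem 14.37]. For (1.2) it is computed by linear programming.

**Lemma 3.1.** *Let $F:E\to[0,\infty]$ be convex, lower semicontinuous and not identically $\infty$. For $h\in E$, let $a(h)$ be the first minimizer of*

$$L_h(a)=F(Aa-h)+\lambda\|a\|_1 .$$

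*Then for every $\theta>0$ and every measurable $q\ge0$,*

$$\int_E(1+\theta)^{\|a(h)\|_0}\,q\big(h+\theta Aa(h)\big)\,dh=\int_Eq(h)\,dh. \tag{3.1}$$

**Proof.** Since $A$ is onto, each $L_h$ has a finite minimum, attained on a compact set. Let $a=a(h)$. We claim that

$$\operatorname{sgn}a'=\operatorname{sgn}a\quad\Longrightarrow\quad a\big(h+A(a'-a)\big)=a', \tag{3.2}$$

where sign vectors lie in $\{-1,0,1\}^l$. Put $h'=h+A(a'-a)$. Then $Aa'-h'=Aa-h$, and the $l^1$-norm has the same small increments at $a$ and at $a'$. So for all small $b\in\mathbb R^l$,

$$L_{h'}(a'+b)-L_{h'}(a')=L_h(a+b)-L_h(a). \tag{3.3}$$

Suppose $a(h')=a'+b$ with $b\ne0$. Either $L_{h'}(a'+b)<L_{h'}(a')$, or these values are equal and the first nonzero coordinate of $b$ is negative. By convexity and (3.3), for small $\tau>0$ the vector $a+\tau b$ either has a smaller value of $L_h$ than $a$, or is a minimizer that precedes $a$. Both are impossible, which proves (3.2).

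Fix a sign vector $s$ with support $I$, and suppose that $E_s=\{h:\operatorname{sgn}a(h)=s\}$ is nonempty. The map $A$ is injective on $\mathbb R^I$, since otherwise (3.2) would assign two first minimizers to one $h$. Hence $C_s=\{Aa:\operatorname{sgn}a=s\}$ is an open convex cone in the space $A\mathbb R^I$, which has dimension $|I|$.

For $h\in E_s$ put $r(h)=h-Aa(h)$. By (3.2), the set $r(h)+C_s$ lies in $E_s$, and $r$ is constant on it. Two translates of $C_s$ in the same coset of $A\mathbb R^I$ always meet. Therefore $E_s$ meets each coset either in the empty set or in a single cone $r+C_s$.

On that cone, $h\mapsto h+\theta Aa(h)$ is the dilation by $1+\theta$ about the apex $r$. It maps the cone onto itself with Jacobian $(1+\theta)^{|I|}$. Fubini's theorem gives (3.1) with both integrals taken over $E_s$. Summing over $s$ completes the proof. □

We shall use the functional Santaló inequality, due to Ball (see [2]). If $\psi$ is even and convex on $\mathbb R^p$, with $0<\int e^{-\psi}<\infty$ and Legendre transform $\psi^*$, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^p$.

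**Lemma 3.2.** *Let $p=\dim E$, $B_R=\{Aa:\|a\|_1\le R\}$ and*

$$q_R(h)=(2\pi)^{-p/2}\exp\{-\tfrac12\operatorname{dist}(h,B_R)^2\}.$$

*Then $\int_Eq_R\le e^{\Psi(R)}$.*

**Proof.** The Legendre transform of $\psi=\frac12\operatorname{dist}(\cdot,B_R)^2$ is

$$\psi^*(v)=\sup_{f\in B_R}\sup_{h\in E}\{\langle v,h\rangle_K-\tfrac12\|h-f\|_K^2\}=\tfrac12\|v\|_K^2+R\max_j|\langle v,\varphi_{u_j}\rangle_K|.$$

Thus $(2\pi)^{-p/2}\int e^{-\psi^*}=\mathbb E\,e^{-R\max_j|W(u_j)|}\ge e^{-\Psi(R)}$, and the Santaló inequality applies. □

Together the two lemmas give a bound that does not depend on $l$.

**Proposition 3.1.** *Let $G:C(X)\to[0,\infty]$ be convex and lower semicontinuous. Suppose that (2.3) with $g=\sigma\zeta$ almost surely has a finite minimum, and let $a$ be its first minimizer. Then for all $\theta,R>0$,*

$$\mathbb E\Big[(1+\theta)^{\|a\|_0}\mathbf 1_{\{\|a\|_1\le R\}}\Big]\le e^{\Psi(\theta R/\sigma)}, \tag{3.4}$$

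$$\mathbb E\Big[(1+\theta)^{\|a\|_0}e^{-2\Psi(\theta\|a\|_1/\sigma)}\Big]\le e^2. \tag{3.5}$$

**Proof.** Replacing $a$, $G$, $\lambda$ by $a/\sigma$, $G(\sigma\,\cdot)$, $\lambda\sigma$, we may assume $\sigma=1$. Condition on $\zeta'$ in (2.1), and let $F$ be the restriction of $G(\cdot-\zeta')$ to $E$. Then $a=a(\zeta_E)$ in the notation of Lemma 3.1.

If $\|a(h)\|_1\le R$, the distance from $h+\theta Aa(h)$ to $B_{\theta R}$ is at most $\|h\|_K$. So the standard normal density at $h$ is at most $q_{\theta R}(h+\theta Aa(h))$. Lemmas 3.1 and 3.2 now give (3.4).

Next choose $R_j$ with $\Psi(\theta R_j)=j$. By (3.4), the event $R_{j-1}\le\|a\|_1<R_j$ contributes at most $e^{-2(j-1)}e^j$ to (3.5). The sum over $j\ge1$ is $e^2/(e-1)$. □

We can now pass to infinitely many centers.

**Theorem 3.1.** *For every dictionary, every convex continuous $G\ge0$ and all $\lambda,\sigma>0$, we have $N(\sigma\zeta)<\infty$ almost surely. For any $\theta,t>0$, with confidence at least $1-e^{-t}$,*

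$$N(\sigma\zeta)\le\frac{2\Psi\big(\theta D_{\sigma\zeta}/(\lambda\sigma)\big)+t+2}{\log(1+\theta)}. \tag{3.6}$$

**Proof.** Let $a^l$ be the first minimizers in Proposition 2.1 with $g=\sigma\zeta$. We have $\|a^l\|_1\le D_g^l/\lambda$, $D_g^l\to D_g$ and $N(g)\le\liminf\|a^l\|_0$. By (3.5) and Fatou's lemma,

$$\mathbb E\Big[(1+\theta)^{N(\sigma\zeta)}e^{-2\Psi(\theta D_{\sigma\zeta}/(\lambda\sigma))}\Big]\le e^2.$$

Since $D_{\sigma\zeta}\le G(-\sigma\zeta)<\infty$, this proves finiteness. Markov's inequality gives (3.6). □

**Corollary 3.1.** *Fix any sample $\mathbf z$, and let $a$ be the first minimizer of (1.2) with labels $y_i+\sigma\zeta(x_i)$. With confidence at least $1-e^{-t}$, the number $\|a\|_0$ obeys the bound (3.6), with $D_{\sigma\zeta}$ replaced by $\frac1m\sum_i|y_i|+\sigma\|\zeta\|_\infty$.*

**Proof.** Comparison with the zero vector shows that this quantity bounds $\lambda\|a\|_1$. Apply (3.5) with $G=\mathcal E_{\mathbf z}$ and $u_j=x_j$. □

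A Borel subset of a separable Banach space is *prevalent* if some probability measure gives full mass to all its translates [14]. This is the usual meaning of "almost every" in infinite dimension.

**Corollary 3.2.** *Fix $\rho$ and $\lambda>0$.*

(i) *For a prevalent set of $g\in C(X)$, the minimum in (1.3) for $\rho_g$ is attained at a finite sum.*

(ii) *Let $X$ be a cube, $U$ compact and $G$ as in Theorem 3.1. Let $\varphi_u(x)$ be the restriction of any function that is jointly $C^\infty$ in $(x,u)$. For every integer $s\ge0$, the set $\{g:N(g)<\infty\}$ is prevalent in $C^s(X)$.*

**Proof.** The set $\{N<\infty\}$ is Borel by Proposition 2.1. Theorem 3.1, applied to $G(\cdot-g_0)$, shows that it contains $g_0+\zeta$ almost surely for every $g_0$. This proves (i).

For (ii), let $K$ be a Matérn kernel of smoothness $\nu>s$. Then $\zeta\in C^s(X)$, and $\mathcal H_K$ is the Sobolev space $H^{\nu+n/2}(X)$ [23]. The map $u\mapsto\varphi_u$ is Lipschitz into this space, so the same argument applies. □

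Part (ii) includes two-layer networks with smooth activation, inner weights in a compact set and an $l^1$-penalty on the outer weights. For almost every target, some optimal network for the population risk has finite width.

To make (3.6) explicit for SVMR, let $\sigma\le1$ and $\Lambda=1/(\lambda\sigma)$, and note that $D_{\sigma\zeta}\le\mathcal E(0)+\|\zeta\|_\infty$. On a cube, as $r\to0$, the Matérn kernel has $S(r)=O(r^{-n/\nu})$ [23], and the Gaussian kernel has [16]

$$S(r)\asymp\frac{\log^{n+1}(1/r)}{(\log\log(1/r))^n}. \tag{3.7}$$

The upper bounds pass to subsets of a cube. At any fixed confidence, (2.2) gives the following orders as $\Lambda\to\infty$. They hold for $f_\lambda$, and for (1.2) uniformly in $m$.

| Kernel | $\theta$ | Number of terms |
|---|---|---|
| any kernel satisfying (1.1) | $1$ | $O(\Lambda)$ |
| Matérn of smoothness $\nu$ | $1$ | $O(\Lambda^{n/(n+\nu)})$ |
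| Gaussian | $\Lambda$ | $O((\log\Lambda/\log\log\Lambda)^n)$ |

## 4. Sparse approximation

From now on we use the kernel dictionary. In this section $\varepsilon>0$, and we compare the number of terms with the accuracy achieved. For noise-free labels $\zeta(u_j)$ and sufficiently small $\lambda$, scheme (1.2) becomes

$$\min\{\|a\|_1:\ |Aa(u_j)-\zeta(u_j)|\le\varepsilon,\ 1\le j\le l\}. \tag{4.1}$$

Its counterpart with infinitely many data is

$$\min\{\|\mu\|:\ \|f_\mu-\zeta\|_\infty\le\varepsilon\}. \tag{4.2}$$

To bound the coefficients we pass through the dual problem of classical SVMR. This is a stepping stone in the spirit of [25].

**Theorem 4.1.** *Let $\theta\ge1$ and $t>0$. With confidence at least $1-2e^{-t}$, problem (4.2) has a solution of norm at most $R=2(S(\varepsilon/2)+t)/\varepsilon$ with at most*

$$\frac{2\{S(\varepsilon/(2\theta))+t\}}{\log(1+\theta)} \tag{4.3}$$

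*terms. For $\theta=1$ this is at most $3(S(\varepsilon/2)+t)$. The same statement holds for the first minimizer of (4.1), for any fixed points $u_1,\dots,u_l$.*

**Proof.** Problem (4.1) is feasible, because $\zeta_E(u_j)=\zeta(u_j)$. Let $f$ be the nearest point of $B_R$ to $\zeta_E$. It maximizes $\langle\zeta_E-f,\cdot\rangle_K$ over $B_R$, so

$$R\max_j|\zeta(u_j)-f(u_j)|=\langle\zeta_E-f,f\rangle_K\le\tfrac12\|\zeta_E\|_K^2-\tfrac12\operatorname{dist}(\zeta_E,B_R)^2 .$$

The exponential of the right side has expectation $\int q_R$. By Lemma 3.2 and (2.2),

$$\log\int q_R\le S(\varepsilon/2)+R\varepsilon/2=R\varepsilon-t .$$

By Markov's inequality, with confidence $1-e^{-t}$ the function $f$ satisfies the constraints of (4.1). In that case the first minimizer has $\|a\|_1\le R$.

Now apply (3.4) with $\sigma=1$, taking $G(h)=0$ if $\max_j|h(u_j)|\le\varepsilon$ and $G(h)=\infty$ otherwise. By (2.2),

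$$\Psi(\theta R)\le S(\varepsilon/(2\theta))+R\varepsilon/2\le2S(\varepsilon/(2\theta))+t .$$

So the probability that $\|a\|_1\le R$ and $\|a\|_0$ exceeds (4.3) is at most $e^{-t}$. This proves the assertion for (4.1).

Let $u_1,u_2,\dots$ be dense in $X$, and let $a^l$ be the corresponding first minimizers. With probability at least $1-2e^{-t}$, both bounds hold for infinitely many $l$. Compactness, as in Proposition 2.1, gives a limit $\mu$ that satisfies both bounds, is feasible for (4.2), and has $\|\mu\|\le\limsup\|a^l\|_1$.

It remains to show that $\mu$ is optimal. Let $\mu'$ be feasible for (4.2). Since $\zeta$ lies in the closure of $\mathcal H_K$, some $\mu''$ has $\|f_{\mu''}-\zeta\|_\infty<\varepsilon$. For $0<\tau<1$, the measure $(1-\tau)\mu'+\tau\mu''$ is strictly feasible. For large $l$ it stays feasible when its mass is moved to $u_1,\dots,u_l$. Letting $l\to\infty$ and then $\tau\to0$ gives $\limsup\|a^l\|_1\le\|\mu'\|$. □

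A standard covering argument gives a lower bound for every method.

**Proposition 4.1.** *There is a constant $C_1=C_1(X,K)$ such that, for all $k$ and $R$, the probability that some $k$-term expansion with $\sum|a_j|\le R$ is uniformly within $\varepsilon$ of $\zeta$ is at most*

$$\exp\{C_1k\log(2+R/\varepsilon)-S(2\varepsilon)\}.$$

**Proof.** Round the coefficient vector to an $\varepsilon/(2\kappa)$-net of the $l^1$-ball of radius $R$. Round the centers to a net of $X$ with mesh $(\varepsilon/(2c_\gamma R))^{1/\gamma}$. This changes the function by at most $\varepsilon$ and leaves at most $(2+R/\varepsilon)^{C_1k}$ possibilities. By Anderson's inequality, each is within $2\varepsilon$ of $\zeta$ with probability at most $e^{-S(2\varepsilon)}$. □

Consider expansions whose $l^1$-norm is polynomial in $1/\varepsilon$. If $S(\varepsilon/2)=O(S(2\varepsilon))$, the solution in Theorem 4.1 is the sparsest of these up to a factor $O(\log(1/\varepsilon))$.

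In two cases no factor is lost. For the Gaussian kernel on a cube, (3.7) and $\theta=1/\varepsilon$ show that both bounds have order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^n$. For the Brownian kernel $\min(x,u)$ on $[0,1]$, we have $S(\varepsilon)\asymp\varepsilon^{-2}$. This is the optimal order, since the best splines with $k$ free knots approximate Brownian motion with average uniform error of order $k^{-1/2}$ [8].

## 5. Support vectors

In Corollary 3.1 the exceptional set of targets depends on the sample. We now fix the target and let $m\to\infty$, under the following assumptions.

* **(A1)** $X$ is a compact $C^\infty$ manifold of dimension $d\ge1$ without boundary, and $\rho_X$ has a positive continuous density.
* **(A2)** $K$ is $C^\infty$, and no nonzero generalized function on $X$ annihilates all $K_x$.
* **(A3)** The conditional density $p(y|x)$ exists and is positive, bounded and jointly continuous.

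The Gaussian kernel satisfies (A2) because its Fourier transform is positive.

Put $w(x,t)=\rho(y>t+\varepsilon\,|\,x)-\rho(y<t-\varepsilon\,|\,x)$. This is minus the derivative of the conditional risk at $t$, and

$$-\partial_tw(x,t)=p(t+\varepsilon|x)+p(t-\varepsilon|x)>0 .$$

Thus $\mathcal E$ is strictly convex on $C(X)$, and by (A2) the functional $J_g$ has at most one minimizer. For $\mu=\sum_{j=1}^ka_j\delta_{u_j}$ with distinct $u_j$ and nonzero $a_j$, define

$$\eta(u)=\int w\big(x,f_\mu(x)-g(x)\big)K(x,u)\,d\rho_X(x). \tag{5.1}$$

If $\mu$ minimizes $J_g$, the first order conditions give $|\eta|\le\lambda$ and $\eta(u_j)=\lambda\operatorname{sgn}a_j$. In particular $\nabla\eta=0$ wherever $|\eta|=\lambda$.

**Definition 5.1.** The minimizer $\mu$ is nondegenerate if $|\eta|<\lambda$ outside $\{u_1,\dots,u_k\}$ and the Hessian of $\eta$ is nonsingular at each $u_j$.

Once finite support is known, nondegeneracy follows from a standard transversality argument.

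**Lemma 5.1.** *Let $\Theta\subset\mathbb R^b$ be open and let $H:\Theta\times C(X)\to\mathbb R^{b+1}$ be $C^1$. Suppose that at every zero of $H$ its derivative in the second variable maps $\mathcal H_K$ onto $\mathbb R^{b+1}$. Then almost surely $H(\cdot,\sigma\zeta)$ has no zero.*

**Proof.** Each zero has a neighborhood $O$ on which this derivative is bijective on one fixed space $E\subset\mathcal H_K$ of dimension $b+1$. Countably many such neighborhoods cover the zeros. For fixed $\zeta'$, the pairs $(\vartheta,h)\in\Theta\times E$ for which $(\vartheta,\sigma h+\sigma\zeta')$ is a zero in $O$ form a $C^1$ manifold of dimension $b$. Its projection to $E$ is Lebesgue null. The claim follows from (2.1). □

**Proposition 5.1.** *Under (A1)–(A3), for all $\lambda,\sigma>0$, the functional $J_{\sigma\zeta}$ almost surely has a unique minimizer, which is finitely supported and nondegenerate.*

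**Proof.** By Theorem 3.1 we need only exclude degeneracy. Fix $k$, signs $s_j$ and coordinate charts; there are countably many choices. The unknowns $(a_j,u_j)_{j=1}^k$ satisfy the $k(d+1)$ equations

$$\eta(u_j)=\lambda s_j,\qquad\nabla\eta(u_j)=0 .$$

A further point $u_0$ with $|\eta(u_0)|=\lambda$ adds $d$ unknowns and $d+1$ equations of the same form. A singular Hessian at $u_j$ adds the $d$ equations $\nabla^2\eta(u_j)v=0$ and $d-1$ unknowns, after one coordinate of $v$ is normalized to $1$. In both cases we obtain a system with one more equation than unknowns. It is $C^1$ in the unknowns and $g$, since $\partial_tw$ is uniformly continuous on compact sets.

Each equation prescribes the value of $T_i\eta$, where the $T_i$ are linearly independent point evaluations and derivatives. By (A2), the functions $\chi_i(x)=T_iK_x$ are linearly independent. The derivative of $T_i\eta$ with respect to $g$ in the direction $h$ is

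$$\int|\partial_tw(x,f_\mu(x)-g(x))|\,\chi_i(x)h(x)\,d\rho_X .$$

If this map were not onto from $\mathcal H_K$, some nonzero combination $\chi$ of the $\chi_i$ would make the measure $|\partial_tw|\chi\,\rho_X$ annihilate every $K_u$. By (A2) that measure vanishes, so $\chi=0$, a contradiction. Lemma 5.1 completes the proof. □

The same proof applies to the quadratic loss when $\int y^2d\rho<\infty$, with $w(x,t)=2(\mathbb E[y|x]-t)$ and without (A3). We arrive at the final result.

**Theorem 5.1.** *Assume (A1)–(A3) and fix $\lambda,\sigma>0$. For almost every realization $g$ of $\sigma\zeta$, the number $k=N(g)$ is finite and the following holds. If $\mathbf z$ is drawn from $\rho_g$, then with probability tending to one as $m\to\infty$, every solution $a$ of (1.2) satisfies*

$$k\le\|a\|_0\le(d+1)k .$$

A splitting of each term into two neighbors was found in [11] for fine regular grids in dimension one, at low noise.

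**Proof.** Fix $g$ as in Proposition 5.1 and rename $\rho_g$ as $\rho$, which preserves the assumptions. Let $\mu_\lambda$ be the minimizer, with atoms $u_1,\dots,u_k$. Let $f_\lambda=f_{\mu_\lambda}$, and let $\eta$ be as in (5.1). All statements below hold with probability tending to one, simultaneously for all solutions. Constants do not depend on $m$.

By (A1) and a union bound over a net, every point of $X$ is within $h=C(\log m/m)^{1/d}$ of a sample point. Fix a small $\beta>0$ and put $\delta=m^{\beta-1/\max\{d,2\}}$. Then $h\le\delta$ for large $m$.

*Step 1: convergence of the functions.* Let $R=(\mathcal E(0)+1)/\lambda$ and $\mathcal B=\{f_\mu:\|\mu\|\le R\}$. Comparison with zero gives $\|\mu_\lambda\|\le R$ and $\|a\|_1\le R$. Write $\Delta(f)=\mathcal E(f)-\mathcal E(f_\lambda)$, let $\Delta_{\mathbf z}$ be its empirical version, and let $\|\cdot\|_2$ be the norm of $L^2(\rho_X)$. Taylor's formula and (A3) give, for $\|\mu\|\le R$ and some $c>0$,

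$$2c\|f_\mu-f_\lambda\|_2^2\le\Delta(f_\mu)+\int\eta\,d(\mu-\mu_\lambda)\le C\|f_\mu-f_\lambda\|_2^2 . \tag{5.2}$$

The set $\mathcal B$ is bounded in every $C^s(X)$, so it has a uniform $1/m$-net whose cardinality has logarithm $m^{o(1)}$. The loss is Lipschitz. Bernstein's inequality on this net therefore yields

$$|\Delta_{\mathbf z}(f)-\Delta(f)|\le c\|f-f_\lambda\|_2^2+m^{-1+o(1)},\qquad f\in\mathcal B. \tag{5.3}$$

Move each atom of $\mu_\lambda$ to its nearest sample point, and call the resulting function $\tilde f$. Then $\|\tilde f-f_\lambda\|_\infty\le Ch$. Since $\nabla\eta(u_j)=0$, (5.2) gives $\Delta(\tilde f)\le Ch^2$. By the optimality of $a$ and (5.3),

$$\Delta_{\mathbf z}(f_{\mathbf z,\lambda})+\lambda(\|a\|_1-\|\mu_\lambda\|)\le\Delta_{\mathbf z}(\tilde f)\le Ch^2+m^{-1+o(1)} .$$

Also $\int\eta\,d(\mu-\mu_\lambda)\le\lambda(\|\mu\|-\|\mu_\lambda\|)$ for every $\mu$. Combining these bounds with (5.2) and (5.3) gives

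$$c\|f_{\mathbf z,\lambda}-f_\lambda\|_2^2\le Ch^2+m^{-1+o(1)}.$$

Interpolation with the $C^s$ bound, for $s$ large, now gives $\|f_{\mathbf z,\lambda}-f_\lambda\|_\infty\le\delta$.

The map $\mu\mapsto f_\mu$ is continuous and injective on the weak-\* compact ball $\|\mu\|\le R$. Hence $\sum a_i\delta_{x_i}$ tends weak-\* to $\mu_\lambda$. Each fixed neighborhood of each $u_j$ thus contains a support vector, which proves the lower bound.

*Step 2: convergence of the optimality conditions.* There are subgradients $\psi_i\in[-1,1]$ of $|\cdot|_\varepsilon$ at $y_i-f_{\mathbf z,\lambda}(x_i)$ such that $\eta_{\mathbf z}=\frac1m\sum\psi_iK_{x_i}$ satisfies $|\eta_{\mathbf z}(x_i)|\le\lambda$, with equality at every support vector.

Let $\psi_i^0$ be the derivative of the loss at $y_i-f_\lambda(x_i)$. Then $\psi_i=\psi_i^0$ unless this residual is within $\delta$ of $\pm\varepsilon$. By (A3), that happens for at most $Cm\delta$ indices. The functions $\psi_i^0K_{x_i}$ are independent, have mean $\eta$, and are bounded in a Hilbert Sobolev space embedded in $C^2(X)$. Since $m^{-1/2}=o(\delta)$, Chebyshev's inequality gives

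$$\|\eta_{\mathbf z}-\eta\|_{C^2}\le C\delta. \tag{5.4}$$

*Step 3: counting.* By nondegeneracy and (5.4), all support vectors lie in small fixed coordinate balls about the $u_j$. Consider one such ball and assume, by symmetry, that $\eta(u_j)=\lambda$. On this ball $\eta_{\mathbf z}$ is positive and uniformly strongly concave. Its maximum is attained at a point $v$ with $|v-u_j|\le C\delta$.

Some sample point lies within $Ch$ of $v$, so $\eta_{\mathbf z}(v)\le\lambda+Ch^2$. The support vectors in the ball satisfy $\eta_{\mathbf z}=\lambda$, and hence lie within $Ch$ of $v$. If $d=1$, strict concavity allows at most two of them.

Let $d\ge2$, and suppose there are $d+2$ of them, $x_{i_0},\dots,x_{i_{d+1}}$. Put $\omega_l=(x_{i_l}-x_{i_0})/h$, so that $|\omega_l|\le C$. Let $Q$ be the Hessian form of $\eta$ at $u_j$. Taylor's formula and (5.4) give

$$Q(\omega_l)=-2h^{-1}\nabla\eta_{\mathbf z}(x_{i_0})\cdot\omega_l+O(\delta),\qquad 1\le l\le d+1 .$$

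Let $P(\omega_1,\dots,\omega_{d+1})$ be the determinant with rows $(\omega_l,Q(\omega_l))$. Its last column is a combination of the others up to $O(\delta)$, so $|P|\le C\delta$.

The polynomial $P$ has degree $d+2$ and does not depend on the sample. It is nonzero, since $|P(e_1,\dots,e_d,2e_1)|=2|Q(e_1)|$. On a bounded set, the region where a fixed nonzero polynomial of degree $r$ has modulus at most $\tau$ has volume $O(\tau^{1/r})$ [6]. So the expected number of tuples of distinct indices with $|x_{i_0}-u_j|\le C\delta$, $|\omega_l|\le C$ and $|P|\le C\delta$ is at most

$$Cm^{d+2}\,\delta^d\,h^{d(d+1)}\,\delta^{1/(d+2)}\le C'(\log m)^{d+1}\,m^{\beta d+(\beta-1/d)/(d+2)} .$$

This tends to zero when $\beta$ is small. Each of the $k$ balls therefore contains at most $d+1$ support vectors. □
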